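\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcounter{rem}
\newcommand{\remark}{\par\medskip\stepcounter{rem}\textsc{Remark \therem.}\ }
\newcommand{\pf}{\noindent\textsc{Proof.}\ }
\newcommand{\fin}{\hfill$\Box$\par\medskip}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\FF{\mathcal{F}}
\def\CC{\mathcal{C}}
\def\KK{\mathcal{K}}
\def\NN{\mathcal{N}}
\def\RR{\mathcal{R}}
\def\PP{\mathcal{P}}
\def\one{\mathbf{1}}
\def\bk{\mathbf{k}}
\def\eps{\varepsilon}

\title{Noisy classification with boundary assumptions:\\
rates for general errors and exact constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
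We study discriminant analysis with errors in variables, under a margin condition with exponent $\alpha$ and a H\"older condition on the boundary of the Bayes set. Loustau and Marteau gave lower and upper bounds, which do not match, for ordinary smooth errors. We determine the minimax symmetric difference risk by a single formula, a truncated logarithmic integral of the characteristic function of the errors. The formula prescribes no rate of decay, holds for every sample size, and has constants that are uniform over the error distributions considered. We also obtain the rate of the excess risk. For supersmooth errors we find the exact asymptotic constant. With $\mathcal N(0,\sigma^2I_d)$ errors, the minimax symmetric difference risk is equivalent to $\sigma\log\log n/(2\alpha\sqrt{\log n})$ times the largest area of an admissible boundary.
\end{abstract}

\section{Introduction}

Consider two independent learning samples, observed through additive errors:
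\begin{equation}
Z_i^{(1)}=X_i^{(1)}+\epsilon_i^{(1)},\quad 1\le i\le n_1,\qquad
Z_i^{(2)}=X_i^{(2)}+\epsilon_i^{(2)},\quad 1\le i\le n_2 .
\label{eq:obs}
\end{equation}
All the variables on the right are independent. The $X_i^{(1)}$ and the $X_i^{(2)}$ have unknown densities $f$ and $g$ on $\R^d$, and the errors have a known law $\eta$. We put $n=n_1\wedge n_2$. A new, error-free point of $K=[0,1]^d$ is best assigned to the first population when it falls in the Bayes set
$$G^\star=\{x\in K: f(x)\ge g(x)\},$$
and the task is to recover this set from \eqref{eq:obs}.

Without errors, Mammen and Tsybakov \cite{MT} obtained the minimax rates in terms of a margin exponent $\alpha$ and of the smoothness $\gamma$ of the boundary of $G^\star$.

With errors, Loustau and Marteau treated the case of a smooth difference $f-g$ in \cite{LM15}. The work closest to ours is their paper \cite{LM13}, in which only the boundary is smooth. There the errors have independent coordinates with polynomially decaying characteristic functions. The lower and upper bounds of \cite{LM13} differ by a power of $n$, and supersmooth errors, such as Gaussian ones, are left aside. Several neighbouring problems have been studied. Change-points and convex boundaries are recovered from indirect data in \cite{GTZ,GZ}, by means of probe functionals. For a convex support under Gaussian errors, \cite{BKY} gives an upper bound of order $\log\log n/\sqrt{\log n}$ and a smaller lower bound. Exact constants for supersmooth density deconvolution are in \cite{BT}, and Wasserstein deconvolution with a vanishing noise level is studied in \cite{DM}.

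This paper keeps the class of densities of \cite{LM13} and has two aims. The first is to find how the minimax risk depends on the error distribution, whatever its smoothness and its scale. Let $\omega(V)$ be the finest scale at which deconvolution amplifies by a factor at most $V$, and let $p=1+(d-1)/\gamma+2/\alpha$. We prove that the minimax symmetric difference risk is of the order of the smallest $\delta$ such that
$$\sum_{0\le j\le\alpha^{-1}\log(1/\delta)}\omega\big(e^j\sqrt{n\delta^p}\big)\le\delta .$$
The upper bound holds for every law $\eta$. The lower bound needs a regularity condition, which does not prescribe the decay of the characteristic function. The result covers ordinary smooth and supersmooth errors, dependent coordinates, and errors that shrink with $n$. One special case closes the gap left in \cite{LM13}.

The second aim is to go beyond rates. For supersmooth errors we compute the exact asymptotic minimax risk, globally and around each boundary. For instance, if $\eta=\mathcal N(0,\sigma^2I_d)$, $\gamma>1$ and $\alpha<\infty$, then
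\begin{equation}
\inf_{\hat G}\sup_{f,g}\E|\hat G\,\Delta\,G^\star|\ \sim\
\frac{\sigma\log\log n}{2\alpha\sqrt{\log n}}\ \sup_b\int_{[0,1]^{d-1}}\sqrt{1+|\nabla b|^2},
\label{eq:gauss}
\end{equation}
where $b$ ranges over the admissible boundaries. To our knowledge, neither the constant nor the rate in \eqref{eq:gauss} was known.

Section \ref{s:model} gives the assumptions and the basic classifier. Lower bounds are stated in Section \ref{s:lower}, and upper bounds and examples in Section \ref{s:upper}. Section \ref{s:concl} lists what remains open. The main tools are set out in Section \ref{s:prelim} and the proofs in Section \ref{s:proofs}. Three technical lemmas are deferred to Section \ref{s:app}.

\section{A deconvolution classifier}
\label{s:model}

\subsection{Model}

Throughout, $d\ge2$, $I=[0,1]^{d-1}$ and $h=f-g$. A point of $\R^d$ is written $x=(y,x_d)$, and $|S|$ is the Lebesgue measure of a set $S$. The Fourier transform is $\FF[F](\xi)=\int e^{i\langle\xi,x\rangle}F(x)dx$, and its support is called the spectrum of $F$. We write $\Phi=\FF[\eta]$. The law $\eta$ need not have a density.

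A classifier is a subset $\hat G$ of $K$ built from the data. We use the two losses
$$d_\Delta(G,G^\star)=|G\,\Delta\,G^\star|,\qquad d_{f,g}(G,G^\star)=\int_{G\Delta G^\star}|h| .$$
The second is twice the excess risk of $G$.

\subsection{Assumptions}

Fix $\alpha\in(0,\infty]$, $\gamma\ge1$ and positive constants $L,c_1,c_2,t_0$. With $1/\infty=0$, set
$$\rho=\frac{d-1}{\gamma},\qquad p=1+\rho+\frac2\alpha .$$

\noindent\textbf{Margin Assumption.} For $0<t<t_0$, the set $\{x\in K:|h(x)|\le t\}$ has measure at most $c_2t^\alpha$ if $\alpha<\infty$, and measure zero if $\alpha=\infty$.

\medskip
\noindent\textbf{Regularity Assumption.} We have $G^\star=G_{b^\star}$ for some $b^\star\in\Sigma$, where $G_b=\{x\in K:x_d\le b(y)\}$. Here $\Sigma=\Sigma(\gamma,L)$ consists of the functions $b:I\to[0,1]$ with continuous derivatives of all orders strictly less than $\gamma$, whose corresponding Taylor polynomials $p_{b,y}$ satisfy $|b(y')-p_{b,y}(y')|\le L|y'-y|^\gamma$ on $I$.

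\medskip
Let $\CC_\alpha$ be the class of pairs of densities $(f,g)$, bounded by $c_1$, that satisfy both assumptions. This is the class of \cite{LM13}. The minimax risks are
$$\RR_\Delta=\inf_{\hat G}\sup_{\CC_\alpha}\E\,d_\Delta(\hat G,G^\star),\qquad
\RR_{\rm exc}=\inf_{\hat G}\sup_{\CC_\alpha}\E\,d_{f,g}(\hat G,G^\star).$$
For $U\subset\Sigma$, we write $\RR_\Delta(U)$ when the supremum is restricted to $b^\star\in U$.

We use the following standard facts on H\"older balls \cite{KT,VW}. The elements of $\Sigma$ have a common Lipschitz constant $L_1$. If $\gamma>1$, then $\Sigma$ is relatively compact in $C^1(I)$. For $0<\lambda\le1$, there is a $\lambda$-net $\NN_\lambda\subset\Sigma$ for the supremum norm, of cardinality at most $\exp(C_0\lambda^{-\rho})$. Next, as in Lemma 2 of \cite{MT}, there is $c_0>0$ such that
\begin{equation}
\int_S|h|\ge c_0|S|^{1+1/\alpha}\qquad\text{for all measurable }S\subset K.
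\label{eq:margin}
\end{equation}
This is clear for $\alpha=\infty$. Otherwise, take $t=c|S|^{1/\alpha}$ with $c$ small in $\int_S|h|\ge t(|S|-c_2t^\alpha)$.

The errors enter through the functions
$$W(t)=\max_{|\xi|\le t}\frac1{|\Phi(\xi)|}\in[1,\infty],\qquad
\omega(V)=\inf\{\lambda>0:W(1/\lambda)\le V\}\in[0,\infty].$$
The function $\omega$ is nonincreasing, and infinite for $V<1$. Each statement below specifies which of the next conditions it uses. Derivatives of $\Phi$ are understood in the weak sense, and $A\ge2$ is a constant.

\medskip
\noindent\textbf{Noise Assumptions.}
\begin{description}
\item[(N)] We have $\P(|\epsilon|\le A)\ge1/A$. Moreover, there is a vector $\nu=(-v,1)$, with $|v|\le(1\wedge L)/(2d)$, such that for all $t\ge A$ and $\bk\in\{0,1\}^d$,
$$|\partial^{\bk}\Phi|\le A/W(t/A)\quad\text{on the ball }\{|\xi-t\nu|<t/A\}.$$
\item[(G)] We have $W(s)\le A\big(1+sW(t)/t\big)$ for all $0<s\le t$.
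\item[(S)] The function $\Phi$ has no zero. There are a norm $N$ on $\R^d$ and $r>0$ such that, as $|\xi|\to\infty$ and for all $\bk\in\{0,1\}^d$,
$$-\log|\Phi(\xi)|\sim N(\xi)^r,\qquad |\partial^{\bk}\Phi(\xi)|\le e^{-(1+o(1))N(\xi)^r}.$$
\end{description}
Condition (N) asks that the worst decay of $\Phi$ occur, up to a dilation, around the normal of some admissible hyperplane. Condition (G) serves only for the upper bound on the excess risk. We check in Section \ref{s:cor} that both follow from the noise assumption of \cite{LM13}, and also from (S). Condition (S) describes supersmooth errors. It holds for nondegenerate Gaussian laws, and for independent Cauchy or logistic coordinates.

\subsection{The classifier}
\label{s:classifier}

For $0<\delta\le1$, let $\ell(\delta)$ be the integer part of $\alpha^{-1}\log(1/\delta)$. Define
\begin{equation}
V_n(\delta)=\sqrt{n\delta^p},\qquad J_n(\delta)=\sum_{j=0}^{\ell(\delta)}\omega\big(e^jV_n(\delta)\big),\qquad
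\delta_n(\alpha)=\inf\{\delta\in(0,1]:J_n(\delta)\le\delta\},
\label{eq:delta}
\end{equation}
with $\delta_n(\alpha)=1$ if the set is empty. Since $J_n$ is nonincreasing, $J_n(\delta)>\delta$ for $\delta<\delta_n(\alpha)$ and $J_n(\delta)<\delta$ for $\delta>\delta_n(\alpha)$. Also $\delta_n(\alpha)\ge n^{-1/p}$. We write $\delta_n(\infty)$ for the same quantity computed with $\alpha=\infty$, that is, with $\ell=0$ and $p=1+\rho$.

The classifier depends on a width $\lambda$ such that $J_n(\lambda)\le\lambda$. It is built in three steps.

\paragraph{Linear functionals.} For a real $F\in L_2(\R^d)$, set $\|F\|_\eta=\|\FF[F]/\Phi\|_2$, with $0/0=0$. If this is finite, define $F^\eta$ by $\FF[F^\eta]=\FF[F]/\overline\Phi$. Cut sample $l\in\{1,2\}$ into $B=\lceil8(2C_0+1)\lambda^{-\rho}\rceil$ blocks of size $\lfloor n_l/B\rfloor$, average $F^\eta$ over each block, and take the median of the averages. Let $M_\lambda(F)$ be the first median minus the second. This is a median-of-means estimator \cite{LuM} of $\int Fh$. We fix $\lambda_*\in(0,1)$ such that $B\le n$ whenever $\lambda\le\lambda_*$ and $n\lambda^{1+\rho}\ge1$.

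\paragraph{The kernel.} Fix a real Schwartz function $\zeta$ with $\int\zeta=1$ and spectrum in the unit ball. Let $q=\min\{1/e,c_0/(2ec_1)\}$. Fix a probability density $k$, supported in a ball $\{|x|\le R\}$, such that $\bar k=k-k*\zeta$ satisfies $\|\bar k\|_1\le q$. A sufficiently dilated smooth density with compact support will do. For $k$, $\bar k$ and $\zeta$, a subscript denotes rescaling, as in $k_\lambda=\lambda^{-d}k(\cdot/\lambda)$. With $\ell=\ell(\lambda)$ and $\lambda_j=\omega(e^jV_n(\lambda))+2^{-j}\lambda$, put
\begin{equation}
\KK=k_{\lambda_0}*\dots*k_{\lambda_\ell},\qquad
\tilde\KK=\KK-\bar k_{\lambda_0}*\dots*\bar k_{\lambda_\ell}.
\label{eq:kernel}
\end{equation}

\paragraph{Selection.} Let $\tau=(1+3R(1+L_1))\lambda$. For $b,b'\in\NN_\lambda$, set
$$S(b,b')=\{x:\ y\in[\tau,1-\tau]^{d-1},\ b'(y)+\tau<x_d<b(y)-\tau\}$$
and $Y(b,b')=M_\lambda(\tilde\KK*\one_{S(b,b')})$. Let $C_1\ge1$ be a constant, fixed in Section \ref{s:pfprop}. We accept $b$ if, for every $b'\in\NN_\lambda$,
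$$|S(b,b')|\ge C_1\lambda\ \Rightarrow\ Y(b,b')>0,\qquad
|S(b',b)|\ge C_1\lambda\ \Rightarrow\ Y(b',b)<0 .$$
Let $\tilde b_\lambda$ be the first accepted element of $\NN_\lambda$, or a fixed element if there is none. The classifier is $G_{\tilde b_\lambda}$. Selection from a net by pairwise tests goes back to Le Cam and Birg\'e, see \cite{Bi}.

\section{Lower bounds}
\label{s:lower}

In the non-asymptotic statements, $c$ and $C$ are positive constants that depend only on $d$, $\gamma$, $L$, $\alpha$, $c_1$, $c_2$, $t_0$, and on $A$ when (N) or (G) is assumed. In particular, $\eta$ may depend on $n$. We write
$$m_n=n^{-(1+1/\alpha)/p}$$
for the excess risk rate of \cite{MT}.

\begin{thm}
\label{th:lower}
Assume (N), and $t_0\le c_*(1\wedge c_1)$, where $c_*>0$ depends only on $d$. Then, for every $n\ge1$,
$$\RR_\Delta\ge c\,\delta_n(\alpha),\qquad \RR_{\rm exc}\ge c\,\big(\delta_n(\infty)+m_n\big).$$
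If $\alpha<\infty$, the first inequality only requires (N) and $t_0<1\wedge c_1$.
\end{thm}

Some restriction on $t_0$ is needed, since $\CC_\infty$ is empty when $t_0>c_1$. Under (S), set
$$\Omega_n=\Big(\frac{\log n}2\Big)^{1/r},\qquad T_n=\frac{\log\Omega_n}{\alpha\,\Omega_n},\qquad
\PP(b)=\int_IN\big(-\nabla b(y),1\big)dy .$$
Thus $\PP(b)$ is the area of the graph of $b$, measured with the norm attached to the errors.

\begin{thm}
\label{th:lowersharp}
Let $\eta$ be fixed and satisfy (S). Let $\gamma>1$, $\alpha<\infty$ and $t_0<1\wedge c_1$. For every nonempty $U\subset\Sigma$ that is open in $\Sigma$ for the supremum norm,
$$\liminf_{n\to\infty}\ T_n^{-1}\RR_\Delta(U)\ \ge\ \sup_{b\in U}\PP(b).$$
\end{thm}

\remark Since $\omega(V)=\int_0^\infty\one_{\{W(t)>V\}}t^{-2}dt$, we have
$$J_n(\delta)=\int_0^\infty\min\Big\{\Big\lceil\log_+\frac{W(t)}{V_n(\delta)}\Big\rceil,\ \ell(\delta)+1\Big\}\frac{dt}{t^2}.$$
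This is the logarithmic integral of the theory of quasi-analytic classes \cite{Ko}, truncated at a height set by the margin.

\remark The perturbations used in \cite{LM13} move the boundary by a fraction of their wavelength. Ours equal a constant of order $\delta^{1/\alpha}$ on a strip that may be many wavelengths wide, and are much larger outside it. Each factor $e$ between the margin level $\delta^{1/\alpha}$ and the bound on the densities contributes one term of $J_n(\delta)$ to the width of the strip. This is the origin of the factor $\log\log n/\alpha$ in \eqref{eq:gauss}.

\section{Upper bounds}
\label{s:upper}

\subsection{Risk bounds}

We start with a deviation inequality for the classifier of Section \ref{s:classifier}.

\begin{prop}
\label{prop:dev}
Let $\eta$ be any probability measure. If $\lambda\le\lambda_*$ and $J_n(\lambda)\le\lambda$, then for all $(f,g)\in\CC_\alpha$,
$$\P\big(\|\tilde b_\lambda-b^\star\|_1>C\lambda\big)\le2\exp(-\lambda^{-\rho}).$$
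\end{prop}

\begin{thm}
\label{th:upper}
For every probability measure $\eta$ and every $n\ge1$,
$$\RR_\Delta\le C\,\delta_n(\alpha).$$
If (G) holds and $\gamma\ne d-1$, then
$$\RR_{\rm exc}\le C\big(\delta_n(\infty)+m_n\big).$$
If (G) holds and $\gamma=d-1$, the same is true with $m_n\log(en)$ in place of $m_n$.
\end{thm}

\begin{thm}
\label{th:uppersharp}
Let $\eta$ be fixed and satisfy (S). Let $\gamma>1$ and $\alpha<\infty$. There is a classifier $\hat G$ such that, uniformly over $\CC_\alpha$,
$$\E\,d_\Delta(\hat G,G^\star)\le\big(\PP(b^\star)+o(1)\big)T_n .$$
\end{thm}

\remark Theorems \ref{th:lower} and \ref{th:upper} give $\RR_\Delta\asymp\delta_n(\alpha)$ under (N). Theorems \ref{th:lowersharp} and \ref{th:uppersharp} show that a single classifier attains the exact constant on every open set of boundaries.

\subsection{Related rates of convergence}

In this subsection we assume $t_0\le c_*(1\wedge c_1)$.

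\begin{cor}[Supersmooth errors]
\label{cor:S}
Let $\eta$ be fixed and satisfy (S). If $\gamma>1$ and $\alpha<\infty$, then
$$\RR_\Delta\sim\frac{2^{1/r}}{r\alpha}\,\frac{\log\log n}{(\log n)^{1/r}}\ \sup_{b\in\Sigma}\PP(b).$$
If $\alpha=\infty$, then $\RR_\Delta\asymp(\log n)^{-1/r}$. For every $\alpha$, $\RR_{\rm exc}\asymp(\log n)^{-1/r}$.
\end{cor}

For a Gaussian law with covariance $\Gamma$, we have $r=2$ and $N(\xi)^2=\langle\xi,\Gamma\xi\rangle/2$. The choice $\Gamma=\sigma^2I_d$ gives \eqref{eq:gauss}. The next result describes the whole passage from direct observations to fixed Gaussian errors.

\begin{cor}[All noise levels]
\label{cor:level}
(i) Let $\eta=\mathcal N(0,\sigma^2I_d)$. Uniformly in $n\ge3$ and $0\le\sigma\le1$,
$$\RR_\Delta\asymp
\begin{cases}
n^{-1/p}+\dfrac{\sigma}{\sqrt{\log n}}\,\log\dfrac{e\sqrt{\log n}}{\sigma}&\text{if }\alpha<\infty,\\[3mm]
n^{-1/p}+\dfrac{\sigma}{\sqrt{\log(e+n\sigma^p)}}&\text{if }\alpha=\infty,
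\end{cases}$$
where the second terms are zero for $\sigma=0$. The excess risk bounds of Theorems \ref{th:lower} and \ref{th:upper} also hold uniformly in $\sigma$.

(ii) If the errors have independent Cauchy coordinates of scale $n^{-1/p}$ and $\alpha<\infty$, then $\RR_\Delta\asymp n^{-1/p}\log\log n$ as $n\to\infty$.
\end{cor}

\remark For $\alpha<\infty$, Gaussian errors preserve the direct rate $n^{-1/p}$ if and only if $\sigma=O(n^{-1/p}/\sqrt{\log n})$. If $\sigma=n^{-u}$ with $0<u\le1/p$, the risk is of order $\sigma\sqrt{\log n}$, which exceeds the size of the errors themselves.

\begin{cor}[Ordinary smooth errors]
\label{cor:ord}
Assume, as in \cite{LM13}, that $\Phi(\xi)=\prod_l\Phi_l(\xi_l)$, where each $\Phi_l$ has no zero and satisfies $|\Phi_l(t)|\asymp|t|^{-\beta_l}$ and $|\Phi_l'(t)|\le C|t|^{-\beta_l}$ at infinity, with $\beta_l>1/2$. Let $\bar\beta=\sum_l\beta_l$. Then
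$$\RR_\Delta\asymp n^{-1/(1+\rho+2/\alpha+2\bar\beta)},\qquad \RR_{\rm exc}\asymp n^{-1/(1+\rho+2\bar\beta)} .$$
\end{cor}

\remark For $d_\Delta$, write the exponent as $\gamma\alpha/(\gamma(\alpha+2)+(d-1)\alpha+x)$. Theorem 1 of \cite{LM13} is a lower bound with $x=2\alpha(\sum_{l<d}\beta_l+\gamma\beta_d)$. Corollary 1 there is an upper bound, for $\gamma>d-1$, with $x=2\gamma(\alpha+1)\bar\beta$. The true value is $x=2\gamma\alpha\bar\beta$. So the lower bound of \cite{LM13}, which its authors expected to be sharp, is not sharp when $\gamma>1$. It perturbs a horizontal boundary, whereas a tilted one is blurred by all the coordinates of the error.

\section{Conclusion}
\label{s:concl}

We close with the limits of these results.
\begin{description}
\item[Range of the parameters] We have assumed $\gamma\ge1$ and $\alpha>0$. For $\gamma=d-1$, a logarithmic gap remains in the excess risk when $\delta_n(\infty)=o(n^{-1/2}\log n)$. This does not occur in Corollaries \ref{cor:S} and \ref{cor:ord}.
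\item[Zeros of the characteristic function] Condition (N) excludes errors such as uniform ones. The first bound of Theorem \ref{th:upper} remains true for them, but it does not tend to zero.
\item[Other constants] We do not know the exact constant for the excess risk, for $\alpha=\infty$, or for $\gamma=1$.
\item[Adaptation and computation] The classifiers use $\eta$ and the parameters of the class. They search through nets, and are meant as theoretical benchmarks.
\end{description}

\section{Preliminaries to the proofs}
\label{s:prelim}

The sum $J_n$ arises from two constructions that are dual to each other. The first is the kernel \eqref{eq:kernel}. Iterated convolution is the classical way to obtain a compactly supported function with a prescribed Fourier decay \cite{In}. Here we stop after $\ell+1$ factors and remove a remainder that the margin can absorb.

\begin{lemma}
\label{lem:kernel}
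Let $J_n(\lambda)\le\lambda$. Then $\KK$ is a probability density supported in $\{|x|\le3R\lambda\}$, and
$$\|\KK-\tilde\KK\|_1\le\frac{c_0}{2c_1}\lambda^{1/\alpha},\qquad |\FF[\tilde\KK]|\le2V_n(\lambda)\,|\Phi| .$$
\end{lemma}

\pf We have $\sum_j\lambda_j\le3\lambda$, which gives the support. Since $e^{-\ell-1}\le\lambda^{1/\alpha}$, we get $\|\KK-\tilde\KK\|_1\le q^{\ell+1}\le eq\lambda^{1/\alpha}$.

Fix $\xi$, and let $i$ be the number of indices $j$ with $\lambda_j|\xi|\ge1$. For these indices, the transforms of $k_{\lambda_j}$ and $\bar k_{\lambda_j}$ coincide at $\xi$ and have modulus at most $q$. The other factors have modulus at most one. If $i=\ell+1$, it follows that $\FF[\tilde\KK](\xi)=0$. Otherwise $|\FF[\tilde\KK](\xi)|\le2e^{-i}$, and $|\xi|<1/\lambda_i$ because $(\lambda_j)$ decreases. As $\lambda_i>\omega(e^iV_n(\lambda))$, this yields $1/|\Phi(\xi)|\le e^iV_n(\lambda)$.\fin

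The second construction gives a function that has only high frequencies and is constant on a long interval. Bounded high-pass signals were studied by Logan \cite{Lo}. The square-root substitution below is classical in that theory, and outer functions are the classical tool for logarithmic integrals \cite{Ko}. We combine the two.

\begin{lemma}
\label{lem:profile}
Let $0<\Lambda_0\le\dots\le\Lambda_\ell<\Lambda_{\ell+1}=\infty$. In each of the following two cases, there is a finite real signed measure $\mu$ on $[\Lambda_0,\infty)$ with the stated bound, such that
$$\psi(u):=\int\cos(tu)\,\mu(dt)=1\qquad\text{for all }|u|\le T.$$
\begin{itemize}
\item[(i)] $T>0$ is arbitrary, and $|\mu|(\R)\le e^{T\Lambda_0}$.
\item[(ii)] $T=\frac14\sum_{j=0}^\ell\Lambda_j^{-1}$, and $|\mu|([\Lambda_0,\Lambda_{j+1}))\le e^{(j+1)/2}$ for $0\le j\le\ell$.
\end{itemize}
\end{lemma}

\pf Let $O$ be bounded and analytic in the upper half-plane, with $O(i\Lambda_0)\ne0$. Put
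$$F(z)=e^{iTz+T\Lambda_0}\,O(z)/O(i\Lambda_0),\qquad\text{so that }F(i\Lambda_0)=1.$$
The function $z\mapsto\cos(u\sqrt{z^2+\Lambda_0^2})$ is entire. We have
$$2\Big(\mathrm{Im}\sqrt{z^2+\Lambda_0^2}\Big)^2=|z^2+\Lambda_0^2|-\mathrm{Re}(z^2+\Lambda_0^2)\le|z|^2-\mathrm{Re}(z^2)=2(\mathrm{Im}\,z)^2 ,$$
so its modulus is at most $e^{|u|\,\mathrm{Im}\,z}$ in the upper half-plane. For $|u|\le T$, its product with $F$ is therefore bounded and analytic there, and equals $1$ at $i\Lambda_0$. The Poisson formula gives
$$\int_\R\cos\Big(u\sqrt{s^2+\Lambda_0^2}\Big)\,\mathrm{Re}F(s)\,P(ds)=1,\qquad P(ds)=\frac{\Lambda_0\,ds}{\pi(s^2+\Lambda_0^2)} .$$
Let $\mu$ be the image of $\mathrm{Re}F(s)\,P(ds)$ under $s\mapsto\sqrt{s^2+\Lambda_0^2}$. The choice $O=1$ proves (i). For (ii), take
$$O(z)=\prod_{j=0}^\ell\exp\Big(-\frac i{2\pi}\log\frac{\Lambda_j+z}{\Lambda_j-z}\Big),\qquad
\log|O(z)|=\frac1{2\pi}\sum_{j=0}^\ell\arg\frac{\Lambda_j+z}{\Lambda_j-z}.$$
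Each fraction maps the upper half-plane to itself, so its argument lies in $(0,\pi)$ and $O$ is bounded. At $i\Lambda_0$, the $j$-th argument is $2\arctan(\Lambda_0/\Lambda_j)\ge\pi\Lambda_0/(2\Lambda_j)$. Hence $|O(i\Lambda_0)|\ge e^{T\Lambda_0}$. At a real point $s$, it is $0$ if $|s|<\Lambda_j$ and $\pi$ if $|s|>\Lambda_j$. Thus $|F(s)|\le e^{(j+1)/2}$ for almost every $s$ with $|s|<\Lambda_{j+1}$, which proves the bound on $\mu$.\fin

The last lemma turns such functions into lower bounds. It is a version of Assouad's argument \cite{Ts}, with a heavy-tailed background density as in \cite{Fa,LM13}. Put
$$\pi_0(x)=\prod_{l=1}^d\frac1{\pi(1+x_l^2)},\qquad \|F\|_*^2=\int\frac{F^2}{\pi_0},\qquad \kappa=\frac{(1\wedge c_1)-t_0}8 .$$

\begin{lemma}
\label{lem:cube}
Assume $\kappa>0$ and $\P(|\epsilon|\le A)\ge1/A$. Let $\varphi_1,\dots,\varphi_M\ge0$ be nonzero functions with disjoint supports, such that $b_\varsigma=b_0+\sum_i\varsigma_i\varphi_i\in\Sigma$ for all $\varsigma\in\{0,1\}^M$. Put $D_i=G_{b_0+\varphi_i}\setminus G_{b_0}$. Let $s>0$, and let $\Psi_1,\dots,\Psi_M$ be real functions with zero integral such that
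\begin{itemize}
\item[(a)] $\sum_i|\Psi_i|\le\kappa\pi_0$ on $\R^d$;
\item[(b)] $\Psi_i\ge4s$ and $\sum_{i'\ne i}|\Psi_{i'}|\le s$ on $D_i$;
\item[(c)] $\sum_i|D_i|\le c_2s^\alpha$ if $\alpha<\infty$, and $s\ge t_0$ if $\alpha=\infty$.
\end{itemize}
Then both $\RR_\Delta(\{b_\varsigma:\varsigma\in\{0,1\}^M\})$ and $\RR_{\rm exc}/s$ are at least
$$\frac12\Big(1-C\sqrt n\,\max_i\|\Psi_i*\eta\|_*\Big)\sum_i|D_i| .$$
\end{lemma}

\pf By (a) and (b), $4s\le\kappa$. Let $h_0$ equal $t_0+\kappa$ on $G_{b_0}$, $-2s$ on $\bigcup_iD_i$, $-t_0-\kappa$ on the rest of $K$, and $0$ outside $K$. The functions $2\kappa\pi_0+(h_0)_+$ and $2\kappa\pi_0+(h_0)_-$ have integral at most $t_0+3\kappa<1$. Complete them to densities $f_0$ and $g_0$ by adding functions with values in $[0,\kappa]$ that vanish on $K$.

If $n=n_1$, let $f_\varsigma=f_0+\sum_i\varsigma_i\Psi_i$ and $g_\varsigma=g_0$. Otherwise let $f_\varsigma=f_0$ and $g_\varsigma=g_0-\sum_i\varsigma_i\Psi_i$. By (a), these are densities lying between $\kappa\pi_0$ and $c_1$. On $K\setminus\bigcup_iD_i$, their difference has the sign of $h_0$ and modulus at least $t_0$. On $D_i$, by (b), it is at least $s$ if $\varsigma_i=1$ and at most $-s$ if $\varsigma_i=0$. So the Bayes set is $G_{b_\varsigma}$, and (c) gives the margin assumption.

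Let $P,P'$ be the laws of the data for two indices that differ only in coordinate $i$. Since $\pi_0(x-z)\ge c\pi_0(x)$ for $|z|\le A$, we have $\pi_0*\eta\ge c\pi_0$. The $\chi^2$ divergence for one observation of the perturbed sample is thus at most $C\|\Psi_i*\eta\|_*^2$. By Pinsker's inequality, $\mathrm{TV}(P,P')\le C\sqrt n\|\Psi_i*\eta\|_*$.

The two values of $|(\hat G\,\Delta\,G^\star)\cap D_i|$ add up to $|D_i|$. Their expectations therefore add up to at least $|D_i|(1-\mathrm{TV}(P,P'))$. Averaging over $\varsigma$ and summing over $i$ gives the bound for $d_\Delta$. The bound for $d_{f,g}$ follows because $|f_\varsigma-g_\varsigma|\ge s$ on each $D_i$.\fin

\section{Proofs}
\label{s:proofs}

We fix a Schwartz function $\chi\ge0$ on $\R^d$, with $\chi\ge1$ on $[-1,1]^d$ and spectrum in the unit ball. A multiple of $\zeta(\cdot/u)^2$, with $u$ large, has these properties.

\subsection{Proof of Theorem \ref{th:lower}}

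Let $\delta=\delta_n(\alpha)/2$, $a=\delta^{1/\alpha}$, $V=V_n(\delta)=a\sqrt{n\delta^{1+\rho}}$ and $\ell=\ell(\delta)$. Let $\lambda=\eps\delta$, where $\eps\in(0,1)$ is a small constant. It is chosen last, and no other constant depends on it.

\subsubsection{Construction of the hypotheses}

Since $J_n(\delta)>\lambda$, we have $\sum_{j\le\ell}\min\{\omega(e^jV),\lambda\}\ge\lambda$. Choose $\vartheta\in(0,1/2]$ such that the numbers $\lambda_j=\vartheta\min\{\omega(e^jV),\lambda\}$ add up to $\lambda/2$. They are nonincreasing. We discard those that vanish and decrease $\ell$ accordingly. Then $0<\lambda_j<\omega(e^jV)$, so $W(1/\lambda_j)>e^jV$. Put $\Lambda_j=A/\lambda_j\ge2A/\lambda$. By (N) and the symmetry $\Phi(-\xi)=\overline{\Phi(\xi)}$,
\begin{equation}
|\partial^{\bk}\Phi(\xi)|\le Ae^{-j}/V\qquad\text{if }t\ge\Lambda_j,\quad|\xi\mp t\nu|<2/\lambda,\quad\bk\in\{0,1\}^d .
\label{eq:band}
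\end{equation}
Take $\psi$ and $\mu$ from Lemma \ref{lem:profile}(ii). Then $\psi(u)=1$ for $|u|\le\lambda/(8A)$, and $|\psi|\le e^{(\ell+1)/2}\le2/a$.

With $v$ as in (N), let $b_0(y)=1/2+\langle v,y\rangle$ and $u(x)=x_d-b_0(y)$. On $I$, the function $b_0$ takes values in $[1/4,3/4]$ and belongs to $\Sigma(\gamma,L/2)$. Put $w=\lambda^{1/\gamma}\ge\lambda$. Let $y_1,\dots,y_M$ be the points of $R_1w\mathbb Z^{d-1}$ in $[1/4,3/4]^{d-1}$, and set
$$\chi_i(x)=\chi\Big(\frac{y-y_i}w,\frac{u(x)}\lambda\Big).$$
Here $R_1\ge4$ depends only on $d$, and is so large that $\sum_{i'\ne i}\chi_{i'}(x)\le1/4$ whenever $|y-y_i|_\infty\le w$. For $\eps$ small we have $R_1w\le1/4$, and hence $M\ge cw^{1-d}$.

Fix a nonzero $C^\infty$ function $\varphi$ with values in $[0,1]$ and support in $[-1,1]^{d-1}$. Define
$$\varphi_i(y)=c_3\lambda\,\varphi\Big(\frac{y-y_i}w\Big),\qquad s=c_4\kappa a,\qquad \Psi_i(x)=4s\,\psi(u(x))\,\chi_i(x).$$
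Since $\lambda=w^\gamma$, all the $b_\varsigma$ belong to $\Sigma$ if $c_3\le1/(8A)$ is a small enough constant. The constant $c_4$ is fixed below.

\subsubsection{Checking the assumptions}

The decay of $\chi$ and the bounds $\lambda\le w\le1$ give $\chi_i(x)\le C(1+|y-y_i|/w)^{-d}(1+|x|)^{-2d}$. As the $y_i$ are $w$-separated in $\R^{d-1}$, we obtain
\begin{equation}
\sum_i\chi_i\le C\pi_0,
\label{eq:window}
\end{equation}
with $C$ depending only on $d$. Since $|\Psi_i|\le8c_4\kappa\chi_i$, condition (a) of Lemma \ref{lem:cube} holds for some $c_4>0$ depending only on $d$.

On $D_i$ we have $0<u(x)\le\lambda/(8A)$ and $|y-y_i|_\infty\le w$. There $\psi(u(x))=1$ and $\chi_i\ge1$, which gives (b).

If $\alpha<\infty$, then $\sum_i|D_i|\le\lambda=\eps a^\alpha$, and (c) holds for $\eps$ small. If $\alpha=\infty$, then $s=c_4\kappa$, and (c) holds with $c_*=\min\{1/2,c_4/16\}$.

The spectrum of $\chi_i$ lies in $\{|\xi|\le(1+|v|)/\lambda\}$. So the function $F_{i,t}(x)=\cos(tu(x))\chi_i(x)$ has its spectrum in the two open balls of radius $2/\lambda$ centred at $\pm t\nu$. For $t\ge\Lambda_0$, these balls miss the origin. Since $\Psi_i=4s\int F_{i,t}\,\mu(dt)$, we get $\int\Psi_i=0$.

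\subsubsection{Final bound}

By \eqref{eq:window}, $\|F_{i,t}\|_*^2\le C\int\chi_i\le C\lambda^{1+\rho}$. Minkowski's inequality, Lemma \ref{lem:weight} and \eqref{eq:band} yield
$$\|\Psi_i*\eta\|_*\le4s\sum_{j=0}^\ell\int_{[\Lambda_j,\Lambda_{j+1})}\|F_{i,t}*\eta\|_*\,|\mu|(dt)
\le\frac{Ca\lambda^{(1+\rho)/2}}V\sum_{j\ge0}e^{-j/2}\le\frac{C\sqrt\eps}{\sqrt n}.$$
Moreover $\sum_i|D_i|\ge c\lambda$. We now fix $\eps$ small enough, and Lemma \ref{lem:cube} gives
$$\RR_\Delta\ge c\,\delta_n(\alpha),\qquad \RR_{\rm exc}\ge c\,\delta_n(\alpha)^{1+1/\alpha}\ge c\,m_n .$$
Finally $\CC_\infty\subset\CC_\alpha$, so the case $\alpha=\infty$ gives $\RR_{\rm exc}\ge c\,\delta_n(\infty)$ for every $\alpha$.\fin

\subsection{Proof of Theorem \ref{th:lowersharp}}

Write $T=T_n$ and $\Omega=\Omega_n$. Fix $b\in U$, and $\eps\in(0,1/5)$ so small that $b_\eps=(1-\eps)b+\eps/2$ belongs to $U$. Constants may now depend on $b$, $\eps$ and $\eta$. Let $\nu(y)=(-\nabla b_\eps(y),1)$. The function $N(\nu(\cdot))$ is continuous and positive, so there is a polynomial $Q$ with
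$$(1-5\eps)N(\nu(y))\le Q(y)\le(1-4\eps)N(\nu(y)),\qquad y\in I.$$
The function $b_\eps$ has H\"older constant $(1-\eps)L$ and values in $[\eps/2,1-\eps/2]$. Hence $b_\eps\pm TQ\in U$ for large $n$.

We apply Lemma \ref{lem:cube} with $M=1$, $b_0=b_\eps-TQ$ and $\varphi_1=2TQ$. The strip $D=D_1$ has measure $2T\int_IQ$. The choice $s=(|D|/c_2)^{1/\alpha}$ gives (c).

Take $\psi$ and $\mu$ from Lemma \ref{lem:profile}(i), with $\Lambda_0=(1+2\eps)\Omega$ and with $(1-3\eps)T$ in place of $T$. Then
\begin{equation}
|\mu|(\R)\le\Omega^{(1-\eps)/\alpha},\qquad s\,|\mu|(\R)\le C(\Omega^{-\eps}\log\Omega)^{1/\alpha}\to0 .
\label{eq:amp}
\end{equation}
Let $y_i$ run through $T\mathbb Z^{d-1}\cap I$, and put $x^i=(y_i,b_\eps(y_i))$. Choose a constant $R_2$ such that every point of $D$ is within distance $R_2T$ of some $x^i$. Define
$$\chi_i(x)=\chi\Big(\frac{x-x^i}{R_2T}\Big),\qquad u_i(x)=\frac{\langle\nu(y_i),x-x^i\rangle}{N(\nu(y_i))},\qquad
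\Psi=8s\sum_i\psi(u_i)\chi_i .$$
As in \eqref{eq:window}, $\sum_i\chi_i\le C\pi_0$. Together with \eqref{eq:amp}, this gives (a) for large $n$.

To check (b), fix $\vartheta$ with $1/(\gamma\wedge2)<\vartheta<1$, and let $x\in D$. If $|x-x^i|\le T^\vartheta$, then
$$\langle\nu(y_i),x-x^i\rangle=x_d-b_\eps(y)+O(T^{\vartheta(\gamma\wedge2)}).$$
Hence $|u_i(x)|\le(1-4\eps+o(1))T$, uniformly in $x$ and $i$, and $\psi(u_i(x))=1$ for large $n$. These terms of $\sum_i\psi(u_i)\chi_i$ are nonnegative, and one of them is at least $1$. By the decay of $\chi$, the remaining $\chi_i(x)$ add up to $O(T^m)$ for every $m$, so by \eqref{eq:amp} the remaining terms contribute $o(1)$. Thus $\Psi\ge4s$ on $D$ for large $n$.

For $t\ge\Lambda_0$, the spectrum of $\cos(tu_i)\chi_i$ lies within distance $1/(R_2T)=o(\Omega)$ of the points $\pm t\nu(y_i)/N(\nu(y_i))$. It is therefore contained in $\{N>(1+\eps)\Omega\}$, and in particular $\int\Psi=0$. On that set, (S) gives $|\partial^{\bk}\Phi|\le n^{-1/2-c}$ for some $c>0$ and all large $n$. By Lemma \ref{lem:weight} and \eqref{eq:amp},
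$$\|\Psi*\eta\|_*\le CT^{1-d}n^{-1/2-c}=o(n^{-1/2}).$$
Lemma \ref{lem:cube} now yields $\RR_\Delta(U)\ge(1-o(1))T\int_IQ\ge(1-5\eps-o(1))\,T\,\PP(b_\eps)$. It remains to note that $\PP(b_\eps)\to\PP(b)$ as $\eps\to0$.\fin

\subsection{Proof of Proposition \ref{prop:dev}}
\label{s:pfprop}

Put $a=\lambda^{1/\alpha}$ and $V=V_n(\lambda)=a\sqrt{n\lambda^{1+\rho}}$. As $J_n(\lambda)$ is finite, $V\ge1$, and so $n\lambda^{1+\rho}\ge1$. By Lemma \ref{lem:kernel}, $\|\tilde\KK*\one_S\|_\eta\le CV|S|^{1/2}$. By Lemma \ref{lem:mom} and the $L_1$ bound of Lemma \ref{lem:kernel}, the following holds with probability at least $1-2\exp(-\lambda^{-\rho})$. For all $b,b'\in\NN_\lambda$ and $S=S(b,b')$,
\begin{equation}
\Big|Y(b,b')-\int h\,(\KK*\one_S)\Big|\le Ca\sqrt{\lambda|S|}+\frac{c_0}2a|S| .
\label{eq:dev}
\end{equation}
Fix $C_1$ so that the right side is strictly less than $c_0a|S|$ whenever $|S|\ge C_1\lambda$.

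Let $b^\circ\in\NN_\lambda$ satisfy $\|b^\circ-b^\star\|_\infty\le\lambda$. By the choice of $\tau$, for all $b'$ and all $|z|\le3R\lambda$,
$$S(b^\circ,b')+z\subset G^\star,\qquad S(b',b^\circ)+z\subset K\setminus G^\star .$$
If $S=S(b^\circ,b')$ and $|S|\ge\lambda$, then \eqref{eq:margin} gives
$$\int h\,(\KK*\one_S)=\int\KK(z)\int_{S+z}|h|\ dz\ge c_0a|S| .$$
If $S=S(b',b^\circ)$ and $|S|\ge\lambda$, the left side is likewise at most $-c_0a|S|$. Hence $b^\circ$ is accepted when \eqref{eq:dev} holds, and then $\tilde b_\lambda$ is accepted too.

If $b$ and $b'$ are both accepted, then $|S(b,b')|<C_1\lambda$, since otherwise $Y(b,b')$ would be both positive and negative. The same holds for $S(b',b)$. We conclude with the inequality
$$\|b-b'\|_1\le|S(b,b')|+|S(b',b)|+2d\tau,$$
applied to $\tilde b_\lambda$ and $b^\circ$.\fin

\subsection{Proof of Theorem \ref{th:upper}}

For $d_\Delta$, take $\lambda=2\delta_n(\alpha)$. If $\lambda>\lambda_*$, the bound is trivial. Otherwise it follows from Proposition \ref{prop:dev}, since $\exp(-\lambda^{-\rho})\le C\lambda$.

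For the excess risk, put $\lambda=2\delta_n(\infty)$ and $\delta=\max\{\lambda,n^{-1/p}\}$. Let $e_n=\lambda+m_n$, with $m_n\log(en)$ in place of $m_n$ if $\rho=1$. Then $\delta^{1+1/\alpha}\le Ce_n$, so we may assume $\delta\le\lambda_*$. With $V=\sqrt{n\lambda^{1+\rho}}$ we have $\omega(V)<\lambda$, and hence $1\le W(1/\lambda)\le V$.

\paragraph{Bias and variance.} Let $\mathcal E(b)=d_{f,g}(G_b,G^\star)$ and $F_{b,b'}=\zeta_\lambda*(\one_{G_b}-\one_{G_{b'}})$. The Lipschitz property gives
\begin{equation}
|(G_b+z)\,\Delta\,G_b|\le C|z|\qquad(b\in\Sigma,\ z\in\R^d).
\label{eq:shift}
\end{equation}
Consequently $\int F_{b,b'}h=\mathcal E(b')-\mathcal E(b)+O(\lambda)$. For $|\xi|\le1/\lambda$, condition (G) gives
$$|\Phi(\xi)|^{-2}\le C(1+V^2\lambda^2|\xi|^2)\le C\Big(1+V^2\sum_l|e^{i\lambda\xi_l}-1|^2\Big).$$
By Plancherel's formula and \eqref{eq:shift},
\begin{equation}
\|F_{b,b'}\|_\eta^2\le C\big(\|b-b'\|_1+\lambda V^2\big).
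\label{eq:var}
\end{equation}

\paragraph{Chaining.} Let $s_j=2^j\lambda$, and let $J$ be the largest integer with $s_J\le\delta$. For $b\in\NN_\lambda$, let $b_j$ be a nearest point of $\NN_{s_j}$, so that $b_0=b$. For $b,b'\in\NN_\lambda$, set
$$\Theta(b,b')=M_{s_J}(F_{b_J,b'_J})+\sum_{j<J}\Big[M_{s_j}(F_{b_j,b_{j+1}})-M_{s_j}(F_{b'_j,b'_{j+1}})\Big].$$
Apply Lemma \ref{lem:mom} at each level $j\le J$. The total probability of failure is at most $2\sum_j\exp(-s_j^{-\rho})\le C\delta^{1+1/\alpha}$. Outside this event, \eqref{eq:var} shows that for all $b,b'\in\NN_\lambda$,
$$\big|\Theta(b,b')-\mathcal E(b')+\mathcal E(b)\big|\le
C\sum_{j=0}^J\Big(2^{-j\rho/2}\lambda+\sqrt{s_j^{1-\rho}/n}\Big)+C\sqrt{\frac{\|b-b'\|_1}{n\delta^\rho}} .$$
The sum of the terms $(s_j^{1-\rho}/n)^{1/2}$ is at most $Ce_n$. Indeed, if $\rho<1$ it is at most $C\delta^{1+1/\alpha}$, because $n\delta^p\ge1$. If $\rho>1$ it is at most $C\lambda$, because $V\ge1$. If $\rho=1$ it equals $(J+1)m_n\le Cm_n\log(en)$.

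The last term is at most $C(\|b-b'\|_1\delta^{1+2/\alpha})^{1/2}$. Take $b'=b^\circ\in\NN_\lambda$ with $\|b^\circ-b^\star\|_\infty\le\lambda$, so that $\mathcal E(b^\circ)\le c_1\lambda$. By Young's inequality and \eqref{eq:margin}, the last term is then at most $\mathcal E(b)/2+C\delta^{1+1/\alpha}$. The same holds with the two arguments exchanged. Thus, for all $b\in\NN_\lambda$,
$$\Theta(b,b^\circ)\le Ce_n,\qquad \Theta(b^\circ,b)\ge\mathcal E(b)/2-Ce_n .$$
Let $\hat b$ minimise $b\mapsto\max_{b'}\Theta(b',b)$ over $\NN_\lambda$. Then $\Theta(b^\circ,\hat b)\le\max_{b'}\Theta(b',b^\circ)\le Ce_n$, so $\mathcal E(\hat b)\le Ce_n$. On the event of failure, we use $\mathcal E(\hat b)\le c_1$.\fin

\subsection{Proof of Theorem \ref{th:uppersharp}}

Write $T=T_n$, $\Omega=\Omega_n$ and $a=\Omega^{-1/\alpha}$. Fix $\eps\in(0,1/4)$, and let $n$ be large. The constants $C$ may depend on $\eta$ but not on $\eps$. The terms $o(\cdot)$ and $O(\cdot)$ may depend on $\eps$, and are uniform over $\CC_\alpha$. It suffices to construct $\hat b$ with
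\begin{equation}
\E\|\hat b-b^\star\|_1\le\big(\PP(b^\star)+C\eps+o(1)\big)T,
\label{eq:goal}
\end{equation}
and then to let $\eps$ tend to zero slowly with $n$.

\subsubsection{A pilot estimator}

Under (S), $\omega(V)\asymp(\log V)^{-1/r}$ as $V\to\infty$. For $\lambda=\Omega^{-1/2}$, this gives $J_n(\lambda)\le C\Omega^{-1}\log\Omega\le\lambda$. Let $\tilde b=\tilde b_\lambda$. By Proposition \ref{prop:dev}, $\|\tilde b-b^\star\|_1\le C\lambda$ on an event $\mathcal A$ of probability $1-o(T)$. Both functions lie in $\Sigma$, which is relatively compact in $C^1(I)$. Hence $\|\tilde b-b^\star\|_{C^1}=o(1)$ on $\mathcal A$.

\subsubsection{Directional kernels}

Let $H=(1+\eps)\alpha^{-1}\log\Omega$, and let $\varrho$ be the density of Lemma \ref{lem:kaiser}. Let $\mathcal V$ be a finite $\eps^2$-net of the ball of radius $L_1$ in $\R^{d-1}$. Write $z=(z',z_d)$, and let $(\mathbf e_l)$ be the canonical basis. For $v\in\mathcal V$, set $\nu_v=(-v,1)$ and
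$$\Lambda_v=\frac{(1-2\eps)\Omega}{N(\nu_v)},\qquad\Lambda'=\frac{\eps\Omega}{\sum_{l<d}N(\mathbf e_l)},\qquad
\tau_v=\frac H{\Lambda_v},\qquad \tau'=\frac H{\Lambda'}\le\frac{CT}\eps,$$
$$\KK_v(z)=\Lambda_v\varrho\big(\Lambda_v\langle\nu_v,z\rangle\big)\prod_{l<d}\Lambda'\varrho(\Lambda'z_l),\qquad
P_v=\{z:|\langle\nu_v,z\rangle|\le\tau_v,\ |z'|_\infty\le\tau'\}.$$
Then $\KK_v$ is an even probability density. Its mass outside $P_v$ is at most $CH^2e^{-H}=o(a)$. Its spectrum consists of points $t\nu_v+\sum_{l<d}t_l\mathbf e_l$ with $|t|\le\Lambda_v$ and $|t_l|\le\Lambda'$, so it lies in $\{N\le(1-\eps)\Omega\}$. By (S), $\|\KK_v\|_\eta^2\le n^{1-c_\eps}$ for some $c_\eps>0$.

Let $\hat h_v(x)$ be the difference between the two sample means of $F^\eta$, where $F=\KK_v(\cdot-x)$. By \eqref{eq:moments}, its expectation is $\KK_v*h(x)$ and its variance is at most $Cn^{-c_\eps}$.

Call $x\in K$ \emph{bad} if, for some $v\in\mathcal V$, either $x+P_v\subset G^\star$ and $\hat h_v(x)\le0$, or $x+P_v\subset K\setminus G^\star$ and $\hat h_v(x)\ge0$. We claim that
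\begin{equation}
\E\,|\{x\in K:x\text{ is bad}\}|=O(1/\Omega)=o(T).
\label{eq:bad}
\end{equation}
The set $S=\{x\in K:|h(x)|\le a\}$ has measure at most $c_2/\Omega$. Fix $v$. By Markov's inequality, $\KK_v*\one_S(x)\le1/2$ outside a set of measure at most $2c_2/\Omega$. If $x$ is such a point and $x+P_v\subset G^\star$, then
$$\KK_v*h(x)\ge a\big(1/2-o(a)\big)-c_1\,o(a)\ge a/4 .$$
Similarly, $\KK_v*h(x)\le-a/4$ if $x+P_v\subset K\setminus G^\star$. By Chebyshev's inequality, $v$ makes such a point bad with probability at most $Ca^{-2}n^{-c_\eps}=o(1/\Omega)$. Summing over $\mathcal V$ proves \eqref{eq:bad}.

\subsubsection{The estimator and its risk}

Let $I'=[\tau',1-\tau']^{d-1}$. For $y\in I\setminus I'$, put $\hat b(y)=\tilde b(y)$. For $y\in I'$, let $v=v(y)$ be the first point of $\mathcal V$ nearest to $\nabla\tilde b(y)$, and put $E=\tau_v+|v|_1\tau'$. Let $\hat b(y)$ be the smallest maximiser of
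$$t\mapsto\int_E^t\mathrm{sign}\,\hat h_v(y,x_d)\,dx_d,\qquad t\in[E,1-E].$$

We work on $\mathcal A$. The set $I\setminus I'$ contributes $O(\tau')\,o(1)=o(T)$ to $\|\hat b-b^\star\|_1$. Let $y\in I'$. The gradients in $\Sigma$ are equicontinuous, so for $|z'|_\infty\le\tau'$,
\begin{equation}
|b^\star(y+z')-b^\star(y)-\langle v,z'\rangle|\le\sqrt d\,\tau'(\eps^2+o(1))\le C_2\eps T .
\label{eq:flat}
\end{equation}
Put $\bar\tau=\tau_v+C_2\eps T$, and let $x=(y,x_d)$ with $x_d\in[E,1-E]$. Then $x+P_v\subset K$. By \eqref{eq:flat}, this set lies in $G^\star$ if $x_d<b^\star(y)-\bar\tau$, and in $K\setminus G^\star$ if $x_d>b^\star(y)+\bar\tau$. Taking $z'=\mp\tau'\,\mathrm{sign}(v)$ in \eqref{eq:flat} and using $0\le b^\star\le1$, we also get
$$E\le b^\star(y)+\bar\tau,\qquad b^\star(y)-\bar\tau\le1-E .$$

Suppose that $\hat b(y)>b^\star(y)+\bar\tau$. Then $b^\star(y)+\bar\tau$ belongs to $[E,1-E]$. By maximality, $\hat h_v(y,\cdot)\ge0$ on at least half of the interval between $b^\star(y)+\bar\tau$ and $\hat b(y)$, and the corresponding points are bad. The case $\hat b(y)<b^\star(y)-\bar\tau$ is symmetric. In all cases,
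$$|\hat b(y)-b^\star(y)|\le\bar\tau+2\,|\{x_d:(y,x_d)\text{ is bad}\}| .$$
Finally,
$$\bar\tau=\Big(\frac{1+\eps}{1-2\eps}N(\nu_v)+C_2\eps\Big)T\le\big(N(-\nabla b^\star(y),1)+C\eps\big)T .$$
Integrating over $y$, and using \eqref{eq:bad} and $\P(\mathcal A^c)=o(T)$, we obtain \eqref{eq:goal}.\fin

\subsection{Proofs of the corollaries}
\label{s:cor}

In each case we check (N) and (G), and evaluate \eqref{eq:delta}. The first part of (N) is clear, and $|\xi|\ge t/2$ on the ball that appears in (N).

\paragraph{Corollary \ref{cor:S}.} The equivalence follows from Theorems \ref{th:lowersharp} and \ref{th:uppersharp}. Under (S), $\log W(t)\sim\bar ct^r$ for some $\bar c>0$. So $W(t/A)\le C\exp(C(t/A)^r)$, while $|\partial^{\bk}\Phi(\xi)|\le e^{-ct^r}$ for $|\xi|\ge t/2$ and $t$ large. This gives (N) with $v=0$ and $A$ large. Condition (G) is clear if $s\le1$ or $s\ge t/2$. Otherwise $W(s)\le W(t/2)\le CW(t)/t$. Lastly, $\omega(V)\asymp(\log V)^{-1/r}$ gives $\delta_n(\infty)\asymp(\log n)^{-1/r}$.

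\paragraph{Corollary \ref{cor:level}.} (i) Here $W(t)=e^{\sigma^2t^2/2}$ and $|\partial^{\bk}\Phi(\xi)|\le Ce^{-\sigma^2|\xi|^2/4}$. Moreover $W(t)\le\sqrt e$ for $\sigma t\le1$, and $W(t)/t$ increases for $\sigma t\ge1$. So (N) and (G) hold with $A$ independent of $\sigma$. For $V>1$, $\omega(V)=\sigma/\sqrt{2\log V}$.

Let $\alpha<\infty$ and $(e^2/n)^{1/p}\le\delta\le1$. Put $\xi_0=\log V_n(\delta)\ge1$ and $\ell=\ell(\delta)$. For $j\le\ell$ we have $\frac{j+1}{\ell+1}(\xi_0+\ell)\le\xi_0+j\le\xi_0+\ell$. Hence
$$J_n(\delta)=\sum_{j=0}^\ell\frac\sigma{\sqrt{2(\xi_0+j)}}\asymp\frac{\sigma(\ell+1)}{\sqrt{\xi_0+\ell}}\asymp x\log\frac e\delta,\qquad x=\frac\sigma{\sqrt{\log n}},$$
where we used $\log n=2\xi_0+p\log(1/\delta)$. The solution of $\delta=x\log(e/\delta)$ is of order $x\log(e/x)$. As $\delta_n(\alpha)\ge n^{-1/p}$, we get $\delta_n(\alpha)\asymp n^{-1/p}+x\log(e/x)$.

If $\alpha=\infty$, the condition $J_n(\delta)\le\delta$ reads $\delta^2\log(n\delta^p)\ge\sigma^2$. Its threshold is of order $n^{-1/p}$ when $n\sigma^p\le e$, and of order $\sigma/\sqrt{\log(n\sigma^p)}$ otherwise.

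(ii) For Cauchy coordinates of scale $\sigma\le1$, we have $W(t)=e^{\sigma\sqrt d\,t}$ and $|\partial^{\bk}\Phi(\xi)|\le e^{-\sigma|\xi|}$. So (N) holds uniformly, and $\omega(V)=\sigma\sqrt d/\log V$ for $V>1$. Let $\sigma=n^{-1/p}$ and $\delta=u\sigma\log\log n$, with $u>0$ fixed. Then $\log V_n(\delta)\asymp\log\log\log n$ and $\ell(\delta)\asymp\log n$. Summing the harmonic series gives $J_n(\delta)\sim\sqrt d\,\sigma\log\log n$. Hence $\delta_n(\alpha)\sim\sqrt d\,\sigma\log\log n$.

\paragraph{Corollary \ref{cor:ord}.} Here $W(t)\asymp(1+t)^{\bar\beta}$ with $\bar\beta>1$, which gives (G). Choose $v$ with no zero coordinate. For $A$ large, all the coordinates of $\xi$ are of order $t$ on the ball in (N). There $|\partial^{\bk}\Phi|\le Ct^{-\bar\beta}$, so (N) holds. For large $V$, $\omega(V)\asymp V^{-1/\bar\beta}$. Thus $J_n(\delta)\asymp(n\delta^p)^{-1/(2\bar\beta)}$ when $n\delta^p$ is large, and $\delta_n(\alpha)\asymp n^{-1/(p+2\bar\beta)}$. Finally $(1+1/\alpha)(1+\rho+2\bar\beta)>p$, so $m_n\log(en)=o(\delta_n(\infty))$.\fin

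\section{Appendix}
\label{s:app}

We collect three technical lemmas. The first is the usual bound for the median of means \cite{LuM}.

\begin{lemma}
\label{lem:mom}
Let $\lambda\le\lambda_*$ and $n\lambda^{1+\rho}\ge1$. Consider at most $\exp(2C_0\lambda^{-\rho})$ real functions $F$ with $\|F\|_\eta<\infty$. With probability at least $1-2\exp(-\lambda^{-\rho})$, all of them satisfy
$$\Big|M_\lambda(F)-\int Fh\Big|\le C\|F\|_\eta\,(n\lambda^\rho)^{-1/2}.$$
\end{lemma}

\pf The density $f*\eta$ of $Z^{(1)}_1$ is bounded by $c_1$. Plancherel's formula gives
\begin{equation}
\E F^\eta(Z_1^{(1)})=\int Ff,\qquad \E F^\eta(Z_1^{(1)})^2\le c_1\|F\|_\eta^2,
\label{eq:moments}
\end{equation}
and likewise for the second sample. A block contains at least $n/(2B)$ points. By Chebyshev's inequality, its average deviates from its mean by more than $\|F\|_\eta\sqrt{8c_1B/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}$. A union bound ends the proof.\fin

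\begin{lemma}
\label{lem:weight}
Let $F$ be a real Schwartz function with compact spectrum. Suppose that $|\partial^{\bk}\Phi|\le\theta$ on a neighbourhood of this spectrum, for all $\bk\in\{0,1\}^d$. Then $\|F*\eta\|_*\le C\theta\|F\|_*$, where $C$ depends only on $d$.
\end{lemma}

\pf Expanding $\prod_l(1+x_l^2)$ and using Plancherel's formula, we get
$$\|F\|_*^2=2^{-d}\sum_{\bk\in\{0,1\}^d}\|\partial^{\bk}\FF[F]\|_2^2,$$
and the same identity holds for $F*\eta$. Apply Leibniz's rule to $\FF[F*\eta]=\FF[F]\,\Phi$.\fin

The last kernel is, up to normalisation, the square of the Fourier transform of the Kaiser window \cite{KS}.

\begin{lemma}
\label{lem:kaiser}
For $H\ge2$, there is an even probability density $\varrho$ on $\R$, with spectrum in $[-1,1]$, such that $\int_{|u|>H}\varrho\le CH^2e^{-H}$ for an absolute constant $C$.
\end{lemma}

\pf The function $\varrho_0(u)=(1-\cos\sqrt{u^2-H^2})/(u^2-H^2)$ is entire of exponential type one. On $\R$ it is even, nonnegative, bounded and integrable. By the Paley--Wiener theorem, its spectrum lies in $[-1,1]$. For $|u|>H$ we have $\varrho_0(u)\le\min\{1/2,2(|u|-H)^{-2}\}$, so $\int_{|u|>H}\varrho_0\le4$. For $|u|\le1$ we have $\varrho_0(u)\ge(\cosh(H-1)-1)/H^2\ge ce^H/H^2$. Take $\varrho=\varrho_0/\int\varrho_0$.\fin

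\end{document}
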